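# SLICE CONVERGENCE OF SUMS OF SEPARATELY DISCRETISED CONVEX FUNCTIONS IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Sum theorems for slice convergence rely on qualification conditions that hold uniformly along the approximating families. We determine when such conditions can be avoided by choosing the approximations well. A *discretisation* on a separable Banach space $X$ replaces each closed proper convex function by a slice-convergent sequence of convex functions with finite-dimensional domains, without knowing what will be added to it. We prove that some Borel discretisation passes through the sum of every two functions with intersecting domains if and only if $X$ is reflexive. Some Borel discretisation does so for all those pairs for which the norm and weak\* closures of $f^*\square g^*$ coincide if and only if $X^*$ is separable. One explicit formula serves in both cases. If $X$ contains $\ell^1$, no Borel discretisation handles even all pairs satisfying the Attouch–Brezis condition. Without the Borel requirement, the existence of a discretisation for all pairs on $c_0$ or $\ell^1$ is independent of ZFC.

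## 1. Introduction

Mosco convergence loses its compatibility with Young–Fenchel conjugation outside reflexive spaces [5]. Its two usual replacements on the class $\Gamma(X)$ of closed proper convex functions have opposite merits. Epi-distance convergence passes through addition under a qualification on the limit functions alone [2, 4, 7, 15]. However, functions with finite-dimensional domains can converge in this sense only to a function with locally compact epigraph. Slice convergence [3, 4] allows finite-dimensional approximation of every $f\in\Gamma(X)$ when $X$ is separable, but it can fail to pass through addition even when both limits are zero [4, Exercise 8.1.6].

The sum theorems for slice convergence therefore constrain the approximating families. Those of Lahrache (see [4]) and Penot [14] assume uniform interiority. Wenczel and Eberhard [17, Theorem 4.11] confined the uniformity to one family. For sequences, their theorem says that slice convergence $f_n\to f$ and $g_n\to g$ in a Banach space implies that of $f_n+g_n$ to $f+g$ under three hypotheses:

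$$B(0,r)\subseteq \operatorname{rec}g_n-K_0\quad\text{for all large }n,\tag{1.1}$$

$$\operatorname{cone}(\operatorname{dom}f-\operatorname{dom}g)\ \text{ is dense in }X,\tag{1.2}$$

$$\overline{f^*\square g^*}=(f+g)^*.\tag{1.3}$$

Here $r>0$, the set $K_0$ is compact, and $\operatorname{rec}g_n$ is the recession cone of the level sets of $g_n$. The bar denotes the norm lower semicontinuous hull. The right side of (1.3) is the corresponding weak\* hull, so (1.3) is automatic in reflexive spaces. Both (1.2) and (1.3) follow from the Attouch–Brezis condition [1]

$$\operatorname{cone}(\operatorname{dom}f-\operatorname{dom}g)=X.\tag{1.4}$$

In an infinite-dimensional space, neither uniform interiority nor (1.1) can hold when both families have finite-dimensional domains. Yet finite-dimensional approximation is the advantage for which slice convergence is preferred in [17], where the stronger hypotheses are presented as its price. We ask whether that price must be paid. In optimisation the approximations are ours to choose. Can each $f$ be given finite-dimensional approximations $\Delta_nf$, once and for all, so that $\Delta_nf+\Delta_ng\to f+g$ under hypotheses on $f$ and $g$ alone? When this convergence holds we say that the discretisation $\Delta$ *respects* the pair $(f,g)$.

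Galerkin restriction cannot achieve this, even if the subspaces depend on the function. Let $X=X_1\oplus X_2$ with $X_1$ infinite-dimensional, and take the indicators $f$ of $X_1$ and $g$ of $x+X_2$, where $x\in X_1$. If $\Delta_nf\ge f$ and $\Delta_ng\ge g$, then $x$ must eventually lie in $\operatorname{dom}\Delta_nf$. By Baire's theorem this cannot hold for every $x\in X_1$.

For general discretisations the answer depends on the geometry of the space. Let $X$ be separable, and consider only pairs whose domains intersect.

1. Some Borel discretisation respects every pair satisfying (1.3) if and only if $X^*$ is separable (Theorem 4.5).
2. Some Borel discretisation respects every pair if and only if $X$ is reflexive (Theorem 5.3).

Neither equivalence changes if the pairs are also required to satisfy (1.2). Thus a good choice of approximations removes (1.1) exactly when the dual is separable, and removes both (1.1) and (1.3) exactly when the space is reflexive.

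Section 3 constructs the discretisation. It works for any finite number of summands, and gives bounds for optimal values in which no stability constant of the problem appears. Testing a constraint against finitely many functionals is a familiar device in infinite linear programming [8], and in Hilbert space our formula is a proximal composition in the sense of Combettes [6]. What matters here is that it has recovery sequences common to all functions.

Section 4 proves that a separable dual is necessary. The obstruction is not peculiar to slice convergence. When $X^*$ is not separable, the optimal values of qualified pairs cannot all be obtained as a limit from finite descriptions of $f$ and $g$ prepared separately by Borel rules. The proof combines Stegall's Haar systems [16] with an averaging argument on a compact group. If $X$ contains $\ell^1$, the obstruction persists under (1.4). We do not characterise the spaces in which all pairs satisfying (1.4) can be handled.

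Section 5 treats reflexivity by encoding analytic sets in intersections of convex sets. Descriptive set theory was used in a similar spirit by Kaufman [9] for norm-attaining functionals. We also show there that the Borel hypothesis cannot simply be omitted. Section 6 returns to the template-constrained problems in $\ell^1$ considered in [17].

## 2. Preliminaries

Throughout, $X$ is a real separable Banach space and $X\times\mathbb R$ carries the box norm. Open and closed balls are written $B(0,\rho)$ and $\overline B(0,\rho)$. The indicator of $C$ is $\delta_C$, and $\square$ denotes infimal convolution. For $F\subseteq X^*$, its annihilator in $X$ is $F_\perp$. The biconjugate $f^{**}$ is taken on $X^{**}$. A *pair* always means two members of $\Gamma(X)$ whose domains intersect.

We use the following standard description of slice convergence; see [4] or [17, Section 3].

**Definition 2.1.** Closed convex functions $h_n:X\to(-\infty,+\infty]$ *slice converge* to $h\in\Gamma(X)$, written $h_n\to h$, if the following hold.

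(S1) For each $x\in X$ there are $x_n\to x$ with $\limsup h_n(x_n)\le h(x)$.

(S2) For each $x^*\in X^*$ and each bounded sequence $(x_n)$,
$$\liminf\big(h_n(x_n)-\langle x_n,x^*\rangle\big)\ge -h^*(x^*).$$

Condition (S1) says that $\operatorname{epi}h$ lies in the closed set $\liminf\operatorname{epi}h_n$. Condition (S2) passes to subsequences. It implies that $h_n(x_n)$ is bounded below along bounded sequences, and that $\liminf h_n(x_n)\ge h(x)$ when $x_n\to x$.

We give $\Gamma(X)$ the Effros $\sigma$-algebra, generated by the sets $\{f:\operatorname{epi}f\cap V\neq\emptyset\}$ with $V\subseteq X\times\mathbb R$ open. It is countably generated, and maps measurable for it will be called Borel. If $u$ is continuous and $U$ is open, then $f\mapsto\inf_U(u+f)$ is Borel. Our reference for descriptive set theory is [10].

**Definition 2.2.** A *discretisation* on $X$ is a sequence of maps $\Delta_n:\Gamma(X)\to\Gamma(X)$ such that, for every $f$, each $\operatorname{dom}\Delta_nf$ spans a finite-dimensional subspace and $\Delta_nf\to f$. It is *Borel* if every $\Delta_n$ is Borel. It *respects* the pair $(f,g)$ if $\Delta_nf+\Delta_ng\to f+g$.

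The subspaces may depend on $f$. No monotonicity or continuity of $\Delta_n$ is assumed.

For $f_1,\dots,f_m\in\Gamma(X)$ with proper sum, the analogue of (1.3) is
$$\overline{f_1^*\square\cdots\square f_m^*}=(f_1+\cdots+f_m)^*.\tag{2.1}$$
This too is automatic in reflexive spaces. The first lemma is [17, Lemma 4.10], stated for $m$ summands.

**Lemma 2.1.** *Suppose that $f_{i,n}\to f_i$ for $i\le m$ and that (2.1) holds. Then $h_n=\sum_if_{i,n}$ and $h=\sum_if_i$ satisfy (S2).*

**Proof.** Fix a bounded sequence $(x_n)$ and put $p(x^*)=\limsup(\langle x_n,x^*\rangle-h_n(x_n))$. By (S2) for the summands, $p(\sum x_i^*)\le\sum f_i^*(x_i^*)$. Hence $p$ minorises the infimal convolution. Since $p$ is either Lipschitz or identically $-\infty$, it also minorises the norm closure, which is $h^*$. ∎

**Lemma 2.2.** *A pair with $(f+g)^{**}\le f^{**}+g^{**}$ on $X^{**}$ satisfies (1.3).*

**Proof.** The function $p=\overline{f^*\square g^*}$ majorises $(f+g)^*$ and belongs to $\Gamma(X^*)$. Its conjugate is $f^{**}+g^{**}\ge(f+g)^{**}$. The Fenchel–Moreau theorem on $X^*$ gives $p\le(f+g)^*$. ∎

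**Lemma 2.3.** *Let $\varphi\in\Gamma(X)$ have relatively compact domain, let $g_k\to g$, and let $\lambda_k\to\infty$. Suppose that $(x_k)$ is bounded and*
$$(\varphi\,\square\,\lambda_k\|\cdot\|)(x_k)+g_k(x_k)\le t_k,\qquad t_k\to t\in\mathbb R.$$
*Then a subsequence of $(x_k)$ converges to a point $x$ with $\varphi(x)+g(x)\le t$.*

**Proof.** Choose $y_k$ with $\varphi(y_k)+\lambda_k\|x_k-y_k\|+g_k(x_k)\le t_k+1/k$. The first and third terms are bounded below, so $x_k-y_k\to0$. Pass to a convergent subsequence of $(y_k)$, and use lower semicontinuity of $\varphi$ and (S2). ∎

We need two results from Banach space theory. Let $D=\{0,1\}^{\mathbb N}$. For a finite string $s$, let $[s]$ be the set of sequences beginning with $s$.

**Theorem 2.4** (Stegall [16]). *If $X^*$ is not separable, there are a weak\* continuous map $\xi\mapsto x^*_\xi$ from $D$ into the unit sphere of $X^*$ and vectors $x_s\in\overline B(0,2)$, indexed by the finite binary strings, such that the functions*
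$$\varepsilon_s(\xi)=\langle x_s,x_\xi^*\rangle-\mathbf 1_{[s]}(\xi)$$
*satisfy $\sum_s\|\varepsilon_s\|_{C(D)}<1/2$.*

**Theorem 2.5** (Pełczyński [12, 13]).

1. *If $X$ is not reflexive, there are a bounded basic sequence $(u_k)$ and $u^*\in X^*$ with $\langle u_k,u^*\rangle=1$ for all $k$.*
2. *If $X$ contains an isomorphic copy of $\ell^1$, then $C[0,1]$ is isomorphic to a quotient of $X$.*

## 3. Discretisations which Respect Sums

Fix increasing sequences of finite-dimensional subspaces $L_n\subseteq X$ and $F_n\subseteq X^*$, with $\bigcup L_n$ dense in $X$. By compactness of the unit sphere of $F_n$, there is a finite-dimensional $E_n\supseteq L_n$ such that
$$\|y^*\|\le2\,\|y^*|_{E_n}\|\qquad(y^*\in F_n).$$
For $z\in X$, the functional $y^*|_{E_n}\mapsto\langle z,y^*\rangle$ is then well defined on a subspace of $E_n^*$ and has norm at most $2\|z\|$. Extending it to $E_n^*$ shows that
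$$\text{for each }z\in X\text{ there is }e\in E_n\text{ with }z-e\in(F_n)_\perp\text{ and }\|e\|\le2\|z\|.\tag{3.1}$$
Given $x\in X$, take a nearest point $x'\in L_n$, apply (3.1) to $z=x-x'$, and put $r_nx=x'+e$. Then
$$r_nx\in E_n,\qquad x-r_nx\in(F_n)_\perp,\qquad\|x-r_nx\|\le3\,d(x,L_n).$$

**Definition 3.1.** For $f\in\Gamma(X)$, let $\Delta_nf$ be the lower semicontinuous hull of the function which is $+\infty$ off $E_n$ and is given on $E_n$ by
$$x\longmapsto\inf\big\{f(y)+\tfrac12\|x-y\|^2:\ x-y\in(F_n)_\perp\big\}.\tag{3.2}$$

**Lemma 3.1.** *Each $\Delta_n$ is a Borel map of $\Gamma(X)$ into itself. For all $f\in\Gamma(X)$, $x\in X$ and $x^*\in X^*$,*
$$\Delta_nf(r_nx)\le f(x)+\tfrac92\,d(x,L_n)^2,\tag{3.3}$$
$$(\Delta_nf)^*(x^*)\le f^*(x^*)+\tfrac12\,d(x^*,F_n)^2.\tag{3.4}$$

**Proof.** For (3.3), evaluate (3.2) at $r_nx$ and take $y=x$. If $x-y\in(F_n)_\perp$, then
$$\langle x-y,x^*\rangle\le d(x^*,F_n)\|x-y\|\le\tfrac12d(x^*,F_n)^2+\tfrac12\|x-y\|^2.$$
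Together with the Fenchel inequality for $f$, this gives (3.4). The function $\Delta_nf$ is closed and convex, and these two inequalities show that it is proper.

The epigraph of $\Delta_nf$ is the closure of the set of points $(x,s+\frac12\|x-y\|^2)$ with $(y,s)\in\operatorname{epi}f$, $x\in E_n$ and $x-y\in(F_n)_\perp$. It therefore meets an open set $V$ exactly when $\operatorname{epi}f$ meets
$$V'=\big\{(y,s):(x,s+\tfrac12\|x-y\|^2)\in V\text{ for some }x\in E_n\text{ with }x-y\in(F_n)_\perp\big\}.$$
By (3.1), a small change $z$ in $y$ can be matched by a small change $e$ in $x$. Thus $V'$ is open, and $\Delta_n$ is Borel. ∎

**Theorem 3.2.** *Suppose that $X^*$ is separable, and choose $\bigcup F_n$ dense in $X^*$. Then $\Delta$ is a Borel discretisation, and*
$$\Delta_nf_1+\cdots+\Delta_nf_m\to f_1+\cdots+f_m$$
*whenever the sum on the right is proper and (2.1) holds. If $X$ is reflexive, properness of the sum is sufficient.*

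**Proof.** The sequence $r_nx\to x$ does not depend on the function. Adding the inequalities (3.3) therefore gives (S1) for every finite sum. Since $d(x^*,F_n)\to0$ for all $x^*$, (3.4) gives (S2) for each single function. Lemma 2.1 gives (S2) for the sum. ∎

The next estimate does not require $\bigcup F_n$ to be dense.

**Corollary 3.3.** *Put $v_n=\inf\sum_{i\le m}\Delta_nf_i$. For any $x\in X$ and any $x_i^*$ with $\sum x_i^*=0$,*
$$-\sum_if_i^*(x_i^*)-\tfrac12\sum_id(x_i^*,F_n)^2\le v_n\le\sum_if_i(x)+\tfrac{9m}2\,d(x,L_n)^2.\tag{3.5}$$
*If in addition $x_i^*\in\partial f_i(x)$ for each $i$, then*
$$-\tfrac12\sum_id(x_i^*,F_n)^2\le v_n-\inf\sum_if_i\le\tfrac{9m}2\,d(x,L_n)^2 .$$

**Proof.** The upper bound is the sum of the inequalities (3.3). The lower bound is the sum of the affine minorants given by (3.4). Under the additional hypothesis, $\sum f_i(x)=-\sum f_i^*(x_i^*)=\inf\sum f_i$. ∎

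**Remark 3.1.** In Hilbert space one may take $L_n=E_n=F_n$. Then $\Delta_nf$ is the function on $E_n$ whose Moreau envelope is the restriction of that of $f$; compare [6].

For comparison, the theorem of Wenczel and Eberhard gives the following result with no assumption on the dual.

**Proposition 3.4.** *Every separable Banach space has a Borel discretisation which respects all pairs satisfying (1.2), (1.3), and (1.1) with $g_n=g$.*

**Proof.** Choose Borel maps $f\mapsto(z_l,t_l)$, $l\in\mathbb N$, whose values are dense in $\operatorname{epi}f$ [10, 12.13]. Let $\lambda_n=\lambda_n(f)$ be the largest $k\le n$ such that $k\,d(z_l,L_n)\le1$ for all $l\le k$, or $1$ if there is none. Then $\lambda_n\to\infty$, and $\lambda_nd(z_l,L_n)^2\to0$ for each $l$. Put
$$\Delta'_nf=(f\,\square\,\lambda_n\|\cdot\|^2)+\delta_{L_n}=\inf_l\big(t_l+\lambda_n\|\cdot-z_l\|^2\big)+\delta_{L_n}.$$
This is Borel in $f$. Each $(z_l,t_l)$ lies in $\liminf\operatorname{epi}\Delta_n'f$, and $(\Delta_n'f)^*\le f^*+\|\cdot\|^2/(4\lambda_n)$. Hence $\Delta'_nf\to f$.

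For a pair as in the statement, [17, Theorem 4.11] gives $\Delta'_nf+g\to f+g$. Since $\Delta'_nf+\Delta'_ng\le\Delta'_nf+g$, condition (S1) follows. Lemma 2.1 gives (S2). ∎

## 4. The Necessity of a Separable Dual

We first discard everything about a discretisation except the information it carries on optimal values.

**Definition 4.1.** The optimal value is a *separate limit* on a class $\mathcal P$ of pairs if there are Borel maps $a_n,b_n:\Gamma(X)\to\mathbb N$ and functions $R_n:\mathbb N^2\to\mathbb R$ such that
$$R_n\big(a_n(f),b_n(g)\big)\to\inf(f+g)\qquad\text{for all }(f,g)\in\mathcal P.$$

The integers $a_n(f)$ and $b_n(g)$ are finite descriptions of the two functions, much as in the simultaneous-message model of communication complexity [18]. Their length is unrestricted, and nothing is required to be computable.

**Lemma 4.1.** *Let $\mathcal P$ be a class of pairs with bounded domains which satisfy (1.3). If a Borel discretisation respects every pair in $\mathcal P$, then the optimal value is a separate limit on $\mathcal P$.*

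**Proof.** The functions with bounded domain form a Borel set. For such $f$, let $\rho(f)$ be the least positive integer with $\operatorname{dom}f\subseteq\overline B(0,\rho(f)-1)$. Let $K_n(f)$ be the closure of
$$\operatorname{epi}\Delta_nf\cap\big(B(0,\rho(f))\times(-n,n)\big).$$
This set is compact, and $\{f:K_n(f)\cap V\ne\emptyset\}$ is Borel for each open $V$. For nonempty compact $K,K'\subseteq X\times\mathbb R$ put
$$R_n(K,K')=\min\{s+t+n\|x-y\|:(x,s)\in K,\ (y,t)\in K'\},$$
and put $R_n=0$ if either set is empty. We claim that $w_n=R_n(K_n(f),K_n(g))$ tends to $\inf(f+g)$ for $(f,g)\in\mathcal P$.

Let $x\in\operatorname{dom}(f+g)$, and take $x_n\to x$ as in (S1) for the sum. The numbers $\Delta_nf(x_n)$ and $\Delta_ng(x_n)$ are bounded below, and their sum is eventually bounded above. So $(x_n,\Delta_nf(x_n))\in K_n(f)$ for large $n$, and likewise for $g$. Hence $\limsup w_n\le\inf(f+g)$.

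Now let $(x_n,s_n)$ and $(y_n,t_n)$ attain $w_n$. For $x^*\in X^*$ and large $n$,
$$w_n\ge\big(s_n-\langle x_n,x^*\rangle\big)+\big(t_n+\langle y_n,x^*\rangle\big).$$
By (S2), $\liminf w_n\ge-f^*(x^*)-g^*(-x^*)$. Therefore $\liminf w_n\ge-(f^*\square g^*)(0)$. Since $\operatorname{dom}f$ is bounded, $f^*$ is Lipschitz, and so is $f^*\square g^*$. By (1.3), $-(f^*\square g^*)(0)=\inf(f+g)$. This proves the claim.

Enumerate the finite subsets of a countable dense subset of $X\times\mathbb R$. Let $a_n(f)=b_n(f)$ be the index of the first one within Hausdorff distance $n^{-2}$ of $K_n(f)$, using the empty set when $K_n(f)$ is empty. These maps are Borel, and we extend them by a constant to the remaining functions. Replacing both compact sets by their finite approximations changes $R_n$ by at most $2(n+1)/n^2$. ∎

Regard $D$ as a group under coordinatewise addition modulo 2. Let $G=D^{\mathbb N}$, with completed Haar probability measure $\mu$. Put
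$$H_0=\{\gamma\in G:\gamma_j\ne0\text{ for all }j\},\qquad H_1=\big\{\gamma\in G:\{j:\gamma_j=0\}\text{ is finite and nonempty}\big\},$$
and $H=H_0\cup H_1$. The set $H_0$ is a dense $G_\delta$, and $H_1$ is dense.

**Lemma 4.2.** *There are no $\mu$-measurable maps $a_n,b_n:G\to\mathbb N$ and functions $R_n:\mathbb N^2\to\mathbb R$ such that $R_n(a_n(\alpha),b_n(\beta))$ tends to $0$ whenever $\alpha-\beta\in H_0$, and has lower limit at least $1$ whenever $\alpha-\beta\in H_1$.*

**Proof.** Suppose there are. After truncation, $0\le R_n\le1$. Define
$$h_n(\gamma)=\int_GR_n\big(a_n(\beta+\gamma),b_n(\beta)\big)\,d\mu(\beta).$$
With $S_k=\{a_n=k\}$ we have
$$|h_n(\gamma)-h_n(\gamma')|\le\sum_k\mu\big(S_k\,\triangle\,(S_k+\gamma-\gamma')\big).$$
Each term is at most $2\mu(S_k)$, and tends to $0$ as $\gamma'\to\gamma$ by continuity of translation in $L^1(G)$. Thus $h_n$ is continuous.

By dominated convergence, $h_n\to0$ on $H_0$ and $h_n\to1$ on $H_1$. The $G_\delta$ set $\bigcap_m\bigcup_{n\ge m}\{h_n>1/2\}$ therefore contains $H_1$ and misses $H_0$. This gives two disjoint dense $G_\delta$ subsets of $G$, contrary to Baire's theorem. ∎

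To transfer this to convex functions, let $Q\subseteq X$ be closed, bounded and convex with $0\in Q$, and let $\psi_j:D\to X^*$ be weak\* continuous for each $j\ge1$. For $\alpha,\beta\in G$ define
$$f_\alpha=\delta_Q+\sup_j\big(1-\langle\cdot,\psi_j(\alpha_j)\rangle\big)^+,\qquad g_\beta=\delta_Q+\sup_j\big(1+\langle\cdot,\psi_j(\beta_j)\rangle\big)^+.\tag{4.1}$$
Both functions belong to $\Gamma(X)$ and take the value $1$ at the origin.

**Lemma 4.3.** *Suppose that $\inf(f_\alpha+g_\beta)=0$ whenever $\alpha-\beta\in H_0$. Then the optimal value is not a separate limit on $\{(f_\alpha,g_\beta):\alpha-\beta\in H\}$.*

**Proof.** If $\alpha_j=\beta_j$ for some $j$, then $f_\alpha+g_\beta\ge2$ everywhere.

Each $\psi_j$ has bounded range, so $(x,\alpha)\mapsto f_\alpha(x)$ is lower semicontinuous. For open $V$, the set $\{\alpha:\operatorname{epi}f_\alpha\cap V\ne\emptyset\}$ is therefore analytic, and hence $\mu$-measurable. It follows that $\alpha\mapsto a(f_\alpha)$ is $\mu$-measurable for every Borel $a:\Gamma(X)\to\mathbb N$. The same holds for $g_\beta$. A separate limit would now contradict Lemma 4.2. ∎

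It remains to find qualified pairs of this form in an arbitrary space with nonseparable dual.

**Lemma 4.4.** *If $X^*$ is not separable, then $Q$ and $\psi_j$ can be chosen so that the hypothesis of Lemma 4.3 holds and $(f_\alpha,g_\beta)$ satisfies (1.2) and (1.3) whenever $\alpha-\beta\in H$.*

**Proof.** Take $x_\xi^*$, $x_s$ and $\varepsilon_s$ from Theorem 2.4. Let $K\subseteq X$ be compact, convex and symmetric, with dense span. Put
$$c_j=2^{-j^2},\qquad\eta_j=c_j/10,\qquad\tau_J=\sum_{i>J}c_i.$$
Then $\sum_{j\ge1} c_j<1$ and $\tau_J/c_J\to0$.

The functions $\varepsilon_s$, together with the functions $\xi\mapsto\langle z,x_\xi^*\rangle$ for $z\in K$, form a relatively compact subset of $C(D)$. They are therefore equicontinuous at the zero sequence $0\in D$. So we can choose strings $\sigma_j=0^{k_j}1$, with $k_1<k_2<\cdots$, such that on $[\sigma_j]$ each of these functions is within $\eta_j$ of its value at $0$. Put
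$$y_j^*(\xi)=x^*_{\sigma_j\xi}-x_0^*,$$
where juxtaposition denotes concatenation. The sets $[\sigma_j]$ are disjoint and do not contain $0$. Hence, for all $i,j,s,\xi$ and all $z\in K$,
$$|\langle z,y_j^*(\xi)\rangle|\le\eta_j,\qquad\big|\langle x_{\sigma_is},y_j^*(\xi)\rangle-\mathbf 1_{\{i=j\}}\mathbf 1_{[s]}(\xi)\big|\le\eta_j.\tag{4.2}$$

Let $A_i$ be the convex hull of the vectors $x_{\sigma_is}-x_{\sigma_it}$, where $s$ and $t$ range over all finite strings. Thus $0\in A_i\subseteq\overline B(0,4)$. Define
$$Q_0=\Big\{z+\sum_ic_ia_i:\ z\in K,\ a_i\in A_i\Big\},\qquad Q=\overline{Q_0},\qquad\psi_j=\frac2{c_j}\,y_j^*.$$
Note that $\|\psi_j(\xi)\|\le4/c_j$. By (4.2), $|\langle x,y_j^*(\xi)\rangle|\le c_j+3\eta_j$ on $Q$. Hence $f_\alpha$ and $g_\beta$ are bounded on $Q$, and both have domain $Q\supseteq K$. This gives (1.2).

Fix $\alpha$ and $\beta$. For each $j$ with $\alpha_j\ne\beta_j$, choose distinct initial segments $s$ of $\alpha_j$ and $t$ of $\beta_j$ of the same length, and put $\bar a_j=x_{\sigma_js}-x_{\sigma_jt}$. Let $x=z+\sum c_ia_i\in Q_0$ have $a_j=\bar a_j$, the other terms being arbitrary. By (4.2) and the inequality $c_j-3\eta_j\ge c_j/2$,
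$$\langle x,\psi_j(\alpha_j)\rangle\ge1,\qquad\langle x,\psi_j(\beta_j)\rangle\le-1.\tag{4.3}$$
If $\alpha-\beta\in H_0$, both nonnegative functions $f_\alpha$ and $g_\beta$ thus vanish at $\sum c_i\bar a_i$. This is the hypothesis of Lemma 4.3.

Finally let $\alpha-\beta\in H$. We verify (1.3) by Lemma 2.2. Let $x^{**}\in X^{**}$ be such that $p=f_\alpha^{**}(x^{**})$ and $q=g_\beta^{**}(x^{**})$ are finite. The functions (4.1) majorise $\delta_Q$ and each affine function appearing in their definition. So $x^{**}$ lies in the weak\* closure of $Q_0$, the numbers $p$ and $q$ are nonnegative, and
$$1-\langle x^{**},\psi_j(\alpha_j)\rangle\le p,\qquad1+\langle x^{**},\psi_j(\beta_j)\rangle\le q\qquad(j\ge1).\tag{4.4}$$

Choose a net $x^\nu=z^\nu+\sum c_ia_i^\nu$ in $Q_0$ converging weak\* to $x^{**}$. Fix $J$ so large that $\alpha_j\ne\beta_j$ for all $j>J$. Obtain $y^\nu\in Q_0$ from $x^\nu$ by replacing $a_i^\nu$ with $\bar a_i$ for all $i>J$. Then $\|y^\nu-x^\nu\|\le8\tau_J$.

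By (4.3), the terms with $j>J$ in (4.1) vanish at $y^\nu$. Each of the finitely many other terms differs from its value at $x^\nu$ by at most $32\tau_J/c_J$. Thus (4.4) gives
$$\limsup_\nu\,(f_\alpha+g_\beta)(y^\nu)\le p+q+64\,\tau_J/c_J.$$
Consequently, for every $x^*\in X^*$,
$$(f_\alpha+g_\beta)^*(x^*)\ge\langle x^{**},x^*\rangle-8\tau_J\|x^*\|-p-q-64\,\tau_J/c_J.$$
Let $J\to\infty$, and then take the supremum over $x^*$. We obtain $(f_\alpha+g_\beta)^{**}(x^{**})\le p+q$, as required. ∎

This brings us to the first main result.

**Theorem 4.5.** *For a separable Banach space $X$, the following are equivalent.*

1. *$X^*$ is separable.*
2. *Some Borel discretisation respects every pair satisfying (1.3).*
3. *Some Borel discretisation respects every pair with bounded domains satisfying (1.2) and (1.3).*
4. *The optimal value is a separate limit on the class of pairs with bounded domains satisfying (1.2) and (1.3).*

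**Proof.** Theorem 3.2 shows that (1) implies (2), and (2) clearly implies (3). Lemma 4.1 shows that (3) implies (4). If (1) fails, then (4) fails by Lemmas 4.3 and 4.4. ∎

In the classical spaces with nonseparable dual, strengthening the qualification to (1.4) does not help.

**Theorem 4.6.** *Suppose that the separable space $X$ has a quotient isomorphic to $c_0(Z)$ or $\ell^p(Z)$, where $1\le p<\infty$ and $Z^*$ is not separable. Then the optimal value is not a separate limit on the pairs with bounded domains satisfying (1.4), and no Borel discretisation respects all these pairs. This applies whenever $X$ contains an isomorphic copy of $\ell^1$.*

**Proof.** Let $T$ be a bounded linear map of $X$ onto the sequence space $Y$ in question. Apply Theorem 2.4 to $Z$, writing $z_s$ and $z^*_\xi$ for the resulting vectors and functionals.

Let $\xi\ne\xi'$ have distinct initial segments $s,t$ of equal length. The $2\times2$ matrix of values of $z^*_\xi,z^*_{\xi'}$ at $z_s,z_t$ differs from the identity by less than $1/2$ in the maximum row-sum norm. Hence any prescribed values $\langle z,z^*_\xi\rangle=\lambda$ and $\langle z,z^*_{\xi'}\rangle=\lambda'$ are attained by some $z$ with
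$$\|z\|\le8\max(|\lambda|,|\lambda'|).\tag{4.5}$$

Define $\psi_j$ by $\langle x,\psi_j(\xi)\rangle=2^j\langle(Tx)_j,z_\xi^*\rangle$. Let $Q$ be a closed ball about $0$ whose image contains the closed ball of radius 8 in $Y$. If $\alpha-\beta\in H_0$, use (4.5) to choose $y_j$ with values $2^{-j}$ at $z^*_{\alpha_j}$ and $-2^{-j}$ at $z^*_{\beta_j}$. Then $\|y\|\le8$, and $f_\alpha+g_\beta$ vanishes at a preimage of $y$ in $Q$. So Lemma 4.3 applies.

To verify (1.4), let $\alpha-\beta\in H$ and $x\in X$. When $\alpha_j\neq\beta_j$, choose $y_j$ with
$$\langle y_j,z^*_{\alpha_j}\rangle=0,\qquad\langle y_j,z^*_{\beta_j}\rangle=\langle(Tx)_j,z^*_{\beta_j}\rangle,\qquad\|y_j\|\le8\|(Tx)_j\|.$$
Put $y_j=0$ otherwise. Then $y\in Y$, so $y=Tu$ for some $u\in X$. For all but finitely many $j$,
$$\langle u,\psi_j(\alpha_j)\rangle=0=\langle u-x,\psi_j(\beta_j)\rangle.$$
For small $t>0$ it follows that $tu\in\operatorname{dom}f_\alpha$ and $t(u-x)\in\operatorname{dom}g_\beta$. Their difference is $tx$, which proves (1.4). Since (1.4) implies (1.3), Lemma 4.1 gives the assertion about discretisations.

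If $X$ contains $\ell^1$, it maps onto $C[0,1]$ by Theorem 2.5, and hence onto $C(D)$. The map $u\mapsto\big(u(0^j1\,\cdot\,)-u(0)\big)_j$ takes $C(D)$ onto $c_0(C(D))$, and $C(D)^*$ is not separable. ∎

**Remark 4.1.** By Theorems 3.2 and 4.6, for separable $Z$ the space $\ell^2(Z)$ has a Borel discretisation respecting all Attouch–Brezis pairs if and only if $Z^*$ is separable. We have not decided whether the same holds with $Z$ in place of $\ell^2(Z)$. A counterexample would have nonseparable dual and contain no copy of $\ell^1$.

## 5. Reflexivity and the Borel Hypothesis

We now drop (1.3).

**Lemma 5.1.** *If $X$ is not reflexive, there is a Borel map $\xi\mapsto g_\xi$ from $D$ to $\Gamma(X)$, with uniformly bounded domains, having the following property. For every analytic $S\subseteq D$ there is $f\in\Gamma(X)$ with bounded domain such that each $(f,g_\xi)$ is a pair satisfying (1.2), and*
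$$\inf(f+g_\xi)=-\mathbf 1_S(\xi).$$

**Proof.** Let $\Lambda=\{0,1\}\times\mathbb N$, and identify $\Omega=D\times\mathbb N^{\mathbb N}$ with $\Lambda^{\mathbb N}$. Let $\Sigma$ be the countable set of finite strings over $\Lambda$. Take every second term of the basic sequence in Theorem 2.5, and index these terms as $(u_s)_{s\in\Sigma}$. Their closed span $W$ has infinite codimension.

The operator $J:\ell^1(\Sigma)\to W$, $Jp=\sum p(s)u_s$, is bounded and injective. It maps closed subsets of the positive cone to closed sets. Indeed, let $p_k\ge0$ and $Jp_k\to x$, and let $x=\sum p(s)u_s$ be the basis expansion of $x$. Then $p_k\to p$ coordinatewise, so $p\ge0$. Applying $u^*$ gives $\|p_k\|_1\to\langle x,u^*\rangle=\|p\|_1$. Hence $p_k\to p$ in $\ell^1(\Sigma)$.

For a positive Borel measure $\nu$ on $\Omega$ of mass at most one, put $p_\nu(s)=2^{-|s|-1}\nu([s])$. Then $\|p_\nu\|_1=\nu(\Omega)$. By Kolmogorov's extension theorem, $\nu\mapsto p_\nu$ is a bijection onto the closed convex set
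$$\Big\{p\ge0:\ \|p\|_1\le1,\ \ p(s)=2\sum_{a\in\Lambda}p(sa)\text{ for all }s\Big\}.$$
For closed $\Phi\subseteq\Omega$, the measure $\nu$ is carried by $\Phi$ exactly when $p_\nu(s)=0$ for all $s$ with $[s]\cap\Phi=\emptyset$. So the sets
$$C_\Phi=\{Jp_\nu:\nu\text{ is carried by }\Phi\}$$
are closed, convex and uniformly bounded, and contain $0$. Moreover,
$$C_\Phi\cap C_{\Phi'}=C_{\Phi\cap\Phi'},\qquad\langle Jp_\nu,u^*\rangle=\nu(\Omega).\tag{5.1}$$

Let $g_\xi$ be the indicator of $C_{\{\xi\}\times\mathbb N^{\mathbb N}}$. If $\xi$ and $\xi'$ agree in their first $k$ places, moving a measure from the fibre over $\xi$ to the fibre over $\xi'$ changes $p_\nu$ by at most $2^{-k}$. Hence $\{\xi:\operatorname{epi}g_\xi\cap V\ne\emptyset\}$ is open for open $V$, and $\xi\mapsto g_\xi$ is Borel.

To arrange (1.2), we construct a compact convex symmetric set $K$ with dense span and $K\cap W=\{0\}$. Lift a Markushevich basis of $X/W$ to vectors $w_k\in X$. Its biorthogonal functionals lift to functionals vanishing on $W$. Let $(y_k)$ list each $u_s$ infinitely often, and put
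$$v_k=y_k+\frac{w_k}{k\|w_k\|},\qquad K=\Big\{\sum_kt_kv_k:|t_k|\le2^{-k}\Big\}.$$
The closed span of the $v_k$ contains each $u_s$, and then each $w_k$, so it is $X$. The biorthogonal functionals show that $K\cap W=\{0\}$.

Write $S$ as the projection of a closed set $\Phi\subseteq\Omega$, and put $f=\delta_{C_\Phi+K}-\langle\cdot,u^*\rangle$. Condition (1.2) holds because $K\subseteq\operatorname{dom}f-\operatorname{dom}g_\xi$. Since $K\cap W=\{0\}$, the domain of $f+g_\xi$ is $C_\Phi\cap\operatorname{dom}g_\xi$. By (5.1), the infimum is $-1$ if $\Phi$ meets the fibre over $\xi$, and $0$ otherwise. ∎

**Lemma 5.2.** *Let $X$ be non-reflexive, and suppose that a discretisation $\Delta$ respects every pair with bounded domains satisfying (1.2). Then some countably generated $\sigma$-algebra $\mathcal A$ on $D$ contains all analytic sets. If $\Delta$ is Borel, $\mathcal A$ can be taken to consist of Borel sets.*

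**Proof.** Let $\mathcal A$ be generated by the maps $\xi\mapsto\Delta_ng_\xi$, with $g_\xi$ as in Lemma 5.1. It is countably generated, and consists of Borel sets when $\Delta$ is Borel.

Choose $\rho$ with $\operatorname{dom}g_\xi\subseteq B(0,\rho)$ for all $\xi$. Given an analytic set $S$, take $f$ from Lemma 5.1 and put $\varphi_n=\Delta_nf+\delta_{\overline B(0,\rho)}$. This function has relatively compact domain and is proper for large $n$. By (S1), and by (S2) with $x^*=0$,
$$\inf(\varphi_n+\Delta_ng_\xi)\to\inf(f+g_\xi)=-\mathbf 1_S(\xi).$$
For each large $n$, Lemma 2.3 applied to a constant sequence gives
$$\inf(\varphi_n+\Delta_ng_\xi)=\lim_{k\to\infty}\ \inf_{B(0,\rho+1)}\big((\varphi_n\square\, k\|\cdot\|)+\Delta_ng_\xi\big).$$
Each function $\varphi_n\square\,k\|\cdot\|$ is continuous, so the right side is $\mathcal A$-measurable in $\xi$. Thus $S\in\mathcal A$. ∎

The second main result follows.

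**Theorem 5.3.** *For a separable Banach space $X$, the following are equivalent.*

1. *$X$ is reflexive.*
2. *Some Borel discretisation respects every pair.*
3. *Some Borel discretisation respects every pair with bounded domains satisfying (1.2).*

**Proof.** A separable reflexive space has separable dual, so (1) implies (2) by Theorem 3.2. Clearly (2) implies (3). Since $D$ has analytic subsets which are not Borel, Lemma 5.2 shows that (3) implies (1). ∎

To examine the Borel hypothesis, we first show that a function can always be adapted to countably many given approximations.

**Lemma 5.4.** *For each $i\in\mathbb N$, let $(f,g^i)$ be a pair and let $g_n^i\to g^i$. Then there are finite continuous convex functions $u_n$ such that $u_n+g_n^i\to f+g^i$ for every $i$.*

**Proof.** Choose $z_l\in\operatorname{dom}f$ such that, for each $i$, the points $(z_l,(f+g^i)(z_l))$ with $z_l\in\operatorname{dom}g^i$ are dense in the graph of $f+g^i$. Put $\varphi_m=f+\delta_{\operatorname{conv}\{z_1,\dots,z_m\}}$. We claim that there are $\lambda_m$ and $N_m$ such that $u^m=\varphi_m\square\,\lambda_m\|\cdot\|$ has the following properties for all $n\ge N_m$ and $i,l\le m$.

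(a) Every point of $\operatorname{epi}(u^m+g_n^i)$ of norm at most $m$ is within $1/m$ of $\operatorname{epi}(f+g^i)$.

(b) If $z_l\in\operatorname{dom}g^i$, then $(z_l,(f+g^i)(z_l))$ is within $1/m$ of $\operatorname{epi}(u^m+g_n^i)$.

Suppose that (a) fails with $\lambda_m=N_m=k$ for every $k$. Pass to a subsequence on which $i$ is fixed and the heights of the offending points converge. By Lemma 2.3, these points have a cluster point in $\operatorname{epi}(\varphi_m+g^i)\subseteq\operatorname{epi}(f+g^i)$, a contradiction. So (a) can be arranged. Since $u^m$ is continuous and $u^m(z_l)\le f(z_l)$, condition (S1) for $g_n^i$ gives (b) after $N_m$ is increased.

Make $N_m$ strictly increasing. Put $u_n=u^m$ for $N_m\le n<N_{m+1}$, and $u_n=0$ for $n<N_1$. Property (b) gives (S1). If (S2) failed, there would be $x^*$, a number $\eta>(f+g^i)^*(x^*)$ and a bounded sequence $(x_n)$ such that
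$$(x_n,\langle x_n,x^*\rangle-\eta)\in\operatorname{epi}(u_n+g_n^i)$$
infinitely often. These points are bounded and stay a positive distance from $\operatorname{epi}(f+g^i)$, contrary to (a). ∎

**Theorem 5.5.**

1. *Under the continuum hypothesis, every separable Banach space has a discretisation which respects every pair.*
2. *If ZFC is consistent, then it is consistent with ZFC that no separable non-reflexive Banach space has such a discretisation.*

**Proof.** (1) Enumerate $\Gamma(X)$ in order type $\omega_1$, and fix increasing finite-dimensional subspaces $L_n$ with dense union. We define $\Delta_nf$, with domain $L_n$, by transfinite recursion.

At the stage of $f$, there are countably many earlier functions $g$ whose domains meet $\operatorname{dom}f$. Apply Lemma 5.4 to the sequences $\Delta_ng\to g$ for these $g$, together with $\delta_{L_n}\to0$. Put $\Delta_nf=u_n+\delta_{L_n}$. Then $\Delta_nf\to f$, and
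$$\Delta_nf+\Delta_ng=u_n+\Delta_ng\to f+g$$
for each such $g$. Also $2\Delta_nf\to2f$. Thus every pair is respected.

(2) Miller [11] proved it consistent that no countably generated $\sigma$-algebra on $D$ contains all analytic sets. Apply Lemma 5.2. ∎

In particular, for $X=c_0$ or $X=\ell^1$, the existence of a discretisation respecting every pair is independent of ZFC.

## 6. An Application to Template-Constrained Problems in $\ell^1$

The control problem in [17, Section 5], with the norm as performance measure, has the abstract form
$$\inf\{\|e\|_1:\ e\in C,\ Ae=b\}.\tag{6.1}$$
Here $C\subseteq\ell^1$ is a *template*, that is, a set defined by bounds on the individual coordinates. Write $M=\{e:Ae=b\}$, and assume that $C\cap M\neq\emptyset$.

In the case treated in [17], $A$ has finite rank. Take $f_1=\|\cdot\|_1+\delta_C$ and $f_2=\delta_M$, and let $F_n$ contain the rows of $A$. Then $\operatorname{dom}f_2^*\subseteq F_n$. By (3.5), the discretised values converge to (6.1) whenever there is no duality gap.

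Operators of infinite rank, which arise in multiblock problems, were left aside in [17]. For the abstract problem (6.1) they change the situation, even when $A$ is surjective and the Attouch–Brezis condition holds.

**Corollary 6.1.** *Consider the problems (6.1) in which $A:\ell^1\to\ell^1$ is bounded and surjective and $\operatorname{cone}(C-M)=\ell^1$. There are no $\mathbb N$-valued Borel functions $a_n$ of the template bounds, $\mathbb N$-valued Borel functions $b_n$ of the entries of $(A,b)$, and functions $R_n:\mathbb N^2\to\mathbb R$, such that $R_n(a_n,b_n)$ converges to the value (6.1) for all these problems.*

**Proof.** Index the coordinates by the triples $(j,k,i)$ with $j,k\ge1$ and $i\in\{0,1\}$, together with the symbols $(j,*)$. For $\alpha,\beta\in G$, let $C_\alpha$ be the template which bounds every coordinate by 2 in modulus and requires $e(j,k,1-\alpha_j(k))=0$ for all $j,k$. Put $b=(2^{-j})_{j\ge1}$ and
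$$(A_\beta e)_j=2^{-j}e(j,*)+\sum_ke\big(j,k,1-\beta_j(k)\big).$$
The operator $A_\beta$ is bounded and surjective. Each bound and each entry depends continuously on $\alpha$ or $\beta$.

The template permits a nonzero value of the $k$th term in this sum exactly when $\alpha_j(k)\ne\beta_j(k)$. So the least cost of meeting the $j$th equation is $2^{-j}$ if $\alpha_j\ne\beta_j$, and $1$ otherwise. Different equations involve different coordinates. The value of (6.1) is therefore $1$ when $\alpha-\beta\in H_0$, and at least $3/2$ when $\alpha-\beta\in H_1$.

In both cases $A_\beta C_\alpha$ contains every $w\in\ell^1$ with $|w_j|\le2$ for all $j$ and $|w_j|\le2^{1-j}$ for the finitely many $j$ with $\alpha_j=\beta_j$. This set is a neighbourhood of $b$, so $\operatorname{cone}(C_\alpha-M)=\ell^1$. Lemma 4.2, applied to $2(R_n-1)$, completes the proof. ∎

The operators $A_\beta$ are not claimed to arise from rational plants. The corollary shows that a convergent scheme which treats templates and equality constraints separately by Borel rules must use more of their structure than closed range and constraint qualification.
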